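# ORDER BARRIERS FOR EXTRAPOLATING THE RECURRENCE METHOD FOR SIMPLE CONTINUOUS LINEAR PROGRAMMING PROBLEMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The recurrence method of Wen, Wu and Lur approximates the optimal value $V$ of a simple continuous linear programming problem by values $V_n$ computed on $2^n$ equal subintervals. We ask how accurately $V$ can be recovered from $V_1,\dots,V_n$. For smooth nondegenerate data, one Richardson step has error $O(4^{-n})$. We prove two matching lower bounds. First, every linear extrapolation fails to have error $o(4^{-n})$ on almost every member of a family with affine data. Second, no transformation of any kind guarantees a prescribed faster rate on all smooth nondegenerate data, even if there is only one switch and the objective is known. In contrast, we construct a single nonlinear transformation whose error is $O(2^{-pn})$ for every $p$, for all smooth nondegenerate data whose switching and turning points avoid a fixed null set. The transformation is not told these points, and its guarantee is asymptotic.

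***Keywords:*** continuous linear programming problems, recurrence method, extrapolation, lower bounds

## 1. INTRODUCTION

Continuous linear programs originate in Bellman's bottleneck problems [1], and their duality theory goes back to Tyndall [11]. With the horizon fixed at 1, the simple continuous linear programming problem is

$$(SP):\quad\text{maximize }\int_0^1 f(t)x(t)\,dt\quad\text{subject to}\quad x(t)-\int_0^t x(s)\,ds\le g(t),\quad x\in L_\infty^+[0,1],$$

where $f,g$ are continuous and $g>0$. We denote its optimal value by $V$.

Wen, Wu and Lur [13] approximate $V$ as follows; see also [12]. Put $h=h_n=2^{-n}$, and let $c_i$ and $b_i$ be the minima of $f$ and $g$ on the cell $[(i-1)h,ih]$. Starting from $W_{2^n}=0$, compute

$$w_i=\max\{c_i+W_i,0\},\qquad W_{i-1}=W_i+hw_i,\qquad V_n=h\sum_i b_iw_i. \tag{1}$$

Theorem 5 of [13] states that $0\le V-V_n\le\varepsilon_n$, where

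$$\varepsilon_n=\varepsilon'\Big[h\sum_iw_i+(e-1)h\max_iw_i\Big]+\big(\varepsilon+h\max_iw_i\big)\int_0^1g(t)e^{1-t}dt \tag{2}$$

and $\varepsilon,\varepsilon'$ are the largest oscillations of $f,g$ on a cell.

In the numerical table of [13], the errors are eventually almost exactly halved from one row to the next. This invites extrapolation, and we ask how much extrapolation can gain. A *transformation* is a sequence of real functions $E_n=E_n(V_1,\dots,V_n)$. It has *order* $p$ on given data if $E_n-V=O(2^{-pn})$, with a constant that may depend on the data. For smooth nondegenerate data (Assumption 1 below), the transformation $2V_n-V_{n-1}$ has order two. We prove the following.

- Order two is the limit for linear transformations, already for $f(t)=\tau-t$, $g=1$ and almost every $\tau$ (Theorem 1).
- Order two is the limit for arbitrary transformations that must work on all such data, even if they also receive $f$ and the bounds (2) (Theorem 2).
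- One nonlinear transformation has every order on such data, provided that the switching and turning points avoid a null set (Theorem 3).

The closest earlier work concerns quadrature. For an integrand with an interior singularity, the coefficients of the error expansion depend on the position of the singularity within its cell [6]. If the singular point is rational, this position is eventually periodic under bisection, and classical nonlinear methods such as the epsilon algorithm apply [2, 9]. We know of no earlier transformation of arbitrarily high order for unknown points in general position. Theorem 3 supplies one for the trapezoidal rule as well.

Delahaye and Germain-Bonne [4] showed that certain large abstract families of sequences cannot be accelerated. In Theorem 2 the sequences must come from (1) with smooth data. They can be accelerated, and we find the exact order at which this stops. Higher order methods that change the discretization [8] or sample the data adaptively [7] use different information, and our lower bounds do not restrict them.

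Section 2 derives the asymptotic expansion of $V_n$. Section 3 proves the lower bounds. Section 4 constructs the nonlinear transformation and revisits an example of [13]. Section 5 concludes.

## 2. PRELIMINARY RESULTS

Write $z_+=\max\{z,0\}$. Integer parts $\lfloor\cdot\rfloor$ and fractional parts $\{\cdot\}$ of vectors are taken coordinatewise. Put

$$\kappa(h)=h^{-1}\log(1+h)=1-h/2+\cdots,$$

so that $(1+h)^{s/h}=e^{\kappa(h)s}$.

Let $W$ solve $W'=-(f+W)_+$ with $W(1)=0$. Put $u=f+W$, $w=u_+$ and $S^*=\{u>0\}$. For a measurable set $S$, let $x_S$ be the feasible solution defined by $x_S=\mathbf 1_S(g+X_S)$, where $X_S(t)=\int_0^tx_S$. Fubini's theorem gives $\int X_Sw=\int x_SW$, and hence

$$\int_0^1gw-\int_0^1fx_S=\int_{S\triangle S^*}|u|\,(g+X_S). \tag{3}$$

The function $w$ is dual feasible. By weak duality, $x=x_{S^*}$ is therefore optimal and $V=\int gw$. We write $X=X_{S^*}$.

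**Assumption 1.** The functions $f,g$ belong to $C^\infty[0,1]$, $g>0$, and the following conditions hold.

(a) $u(0)u(1)\ne0$, and $f'\neq0$ at every zero of $u$. These zeros are called *switching points*.

(b) Every zero of $f'g'$ in the closure of $S^*$ is simple and lies in $S^*\cap(0,1)$. If $g$ is constant, read $f'$ for $f'g'$. These zeros are called *turning points*.

(c) $x'\ne0$ at each turning point that locally minimizes $f$, and $w'\ne0$ at each turning point that locally minimizes $g$.

Since $u'=f'$ wherever $u=0$, there are finitely many switching and turning points. We list them in increasing order as $\tau=(\tau_1,\dots,\tau_K)$. When $K=0$, all conditions on $\tau$ below are void.

**Definition 1.** A sequence $V_n=V+O(2^{-n})$ has a *lattice expansion* at $\tau\in(0,1)^K$ if there are a nonempty open box $U\subseteq(0,1)^K$ and $C^\infty$ functions $F_0,F_1,\dots$, defined near $\tau$, with the following properties.

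(E1) For every $d$, as $n\to\infty$ through the indices with $\{2^n\tau\}\in U$,
$$V_n=\sum_{r<d}h^rF_r\big(h\lfloor\tau/h\rfloor\big)+O(h^d).$$

(E2) $F_0(\tau)=V$. Moreover, for each $k$ one can choose $\Phi_k$ among $\partial_kF_0$, $\partial_kF_1$ and $\partial_k^2F_1$ so that $\Phi=(\Phi_1,\dots,\Phi_K)$ vanishes at $\tau$ and has an invertible Jacobian there.

**Lemma 1.** Under Assumption 1, $V_n=V+C_1h+O(h^2)$ for a constant $C_1$, so $2V_n-V_{n-1}$ has order two. Furthermore, $(V_n)$ has a lattice expansion at the vector $\tau$ of switching and turning points.

**Proof.** *Step 1: a linear recurrence.* The points $\tau_k$ cut $[0,1]$ into intervals. Label each as producing or idle, according to the sign of $u$. Label each producing interval also with the directions of monotonicity of $f$ and $g$, counting a constant $g$ as increasing. For a vector $t$ of grid points near $\tau$, transfer these labels to the intervals cut out by the $t_k$.

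Define a *frozen* version of (1). Put $w_i=0$ in idle cells and $w_i=c_i+W_i$ in producing cells. Take $c_i$ and $b_i$ at the left endpoint of the cell if the label is increasing, and at the right endpoint otherwise. There is one exception: if $\tau_k$ is a minimizer of $f$, use $c_i=f(\tau_k)$ on the cell $[t_k,t_k+h]$, and likewise for $g$. Let $G(h,t)=h\sum b_iw_i$ be the resulting value.

On a producing stretch with right end $s_0$ and no exceptional cell, the frozen values $\widetilde W$ at grid points satisfy

$$\widetilde W(s)=e^{\kappa(h)(s_0-s)}\widetilde W(s_0)+h\sum_{s\le v<s_0}e^{\kappa(h)(v-s)}f(v+\iota h),\qquad \iota\in\{0,1\}.$$

Taylor's formula and the Euler–Maclaurin formula expand such sums to every order in $h$. The coefficients are smooth in the endpoints, and the remainders are uniform. An exceptional cell adds one step with smooth coefficients, and $G$ is a further sum of the same kind. Thus

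$$G(h,t)=\sum_{r<d}h^rG_r(t)+O(h^d) \tag{4}$$

for every $d$, with $G_r$ smooth near $\tau$. Each $\widetilde W(t_k)$ has an expansion of the same form.

*Step 2: the first two coefficients.* Put $x_i=b_i+h\sum_{j<i}x_j$ in producing cells and $x_i=0$ in idle cells. Changing the order of summation gives $G=h\sum c_ix_i$.

Let $S(t)$ be the union of the producing intervals. Put $x^t=x_{S(t)}$, and define $w^t$ by $w^t(s)=\mathbf 1_{S(t)}(s)\big(f(s)+\int_s^1w^t\big)$. These functions depend only on the switching coordinates of $t$. Letting $h\to0$ gives $G_0(t)=\int fx^t$, first for dyadic $t$ and then by continuity. By (3),

$$G_0(t)=V-\tfrac12\sum_{k\text{ switching}}|f'(\tau_k)|\,(g+X)(\tau_k)\,(t_k-\tau_k)^2+o(|t-\tau|^2). \tag{5}$$

Let $\tau_k$ be a turning point of $f$. Moving $t_k$ leaves all $x_i$ unchanged, and $x_i=x^t(ih)+O(h)$ near $\tau_k$.

For a maximizer, moving $t_k$ to the right changes each affected $c_i$ by $-hf'(ih)+O(h^2)$. For a minimizer the sign is reversed, and the exceptional cell contributes an additional $h(f(\tau_k)-f(t_k))x^t(t_k)+O(h^2)$ to $G$. Therefore

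$$\partial_kG_1(t)=\begin{cases}-f'(t_k)\,x^t(t_k)&\text{for a maximizer},\\ \big(f(\tau_k)-f(t_k)\big)(x^t)'(t_k)&\text{for a minimizer}.\end{cases} \tag{6}$$

For a turning point of $g$, the formula $G=h\sum b_iw_i$ gives (6) with $g,w^t$ in place of $f,x^t$.

Choose $\Phi_k=\partial_kG_0$ at switching points, $\Phi_k=\partial_kG_1$ at maximizers, and $\Phi_k=\partial_k^2G_1$ at minimizers. Then $\Phi(\tau)=0$. With the switching coordinates listed first, the Jacobian at $\tau$ is triangular. Its diagonal entries have the forms

$$-|f'|(g+X),\quad -f''x,\quad -f''x',\quad -g''w,\quad -g''w',$$

evaluated at the respective $\tau_k$. All are nonzero by Assumption 1.

*Step 3: the true recurrence.* In (1), Gronwall's inequality gives $u_i:=c_i+W_i=u(ih)+O(h)$. In a small fixed neighborhood of a switching point, the difference

$$u_{i+1}-u_i=c_{i+1}-c_i-hw_{i+1}$$

has the sign of $f'$. Hence, for large $n$, (1) coincides with the frozen recurrence for some grid vector $t^{(n)}=\tau+O(h)$. Now (4) and (5) give $V_n=V+hG_1(\tau)+O(h^2)$.

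It remains to locate $t^{(n)}$. The function $Z(s)=\int_s^1w^t-W(s)$ satisfies

$$-Z'=\mathbf 1_{S(t)}Z+(\mathbf 1_{S(t)}-\mathbf 1_{S^*})u,\qquad Z(1)=0,$$

so $Z=O(|t-\tau|^2)$. At a switching coordinate, the leading coefficient of $\widetilde W(t_k)$ is therefore $W(\tau_k)+O(|t-\tau|^2)$. Also $hw_i=O(h^2)$ within distance $O(h)$ of $\tau_k$. In that range it follows that $W_i=W(\tau_k)+e_kh+O(h^2)$, and so

$$u_i=f'(\tau_k)(ih-\tau_k-\varphi_kh)+O(h^2),$$

where $e_k$ and $\varphi_k$ do not depend on $n$.

Choose an open box $U$ with closure in $(0,1/2)^K$, such that $y_k+\varphi_k\notin\mathbb Z$ for all $y\in\overline U$ and all switching coordinates $k$. For large $n$ with $\{2^n\tau\}\in U$, we obtain

$$t^{(n)}=h\lfloor\tau/h\rfloor+hm$$

with a fixed integer vector $m$. The turning coordinates of $m$ are zero. For a minimizer this holds by definition. A maximizer lies in the left half of its cell, a fixed fraction away from the middle, so the minimum on that cell is at the right endpoint.

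Finally, expand $G_r(t+hm)$ in (4) in powers of $h$. This gives (E1), with $F_0=G_0$ and $F_1=G_1+m\cdot\nabla G_0$. The added term does not depend on the turning coordinates, so (E2) follows from Step 2. ∎

## 3. TWO LOWER BOUNDS FOR (*SP*)

Throughout this section $f(t)=\tau-t$ with $0<\tau<1$. Assumption 1 holds if $g$ is a positive constant, or if $g$ is smooth and positive with $g'>0$. The only switching point is $\tau$, and there are no turning points.

Put $I=\lfloor\tau/h\rfloor$ and $\delta=\tau-Ih$. Then $w_i=0$ for $i>I$, and solving (1) gives

$$w_i=(1+\delta)(1+h)^{I-i}-1\qquad(1\le i\le I). \tag{7}$$

In the continuous problem, $w(t)=(e^{\tau-t}-1)_+$.

The first theorem allows a method to choose among many linear formulas with hindsight. It therefore covers every rule for selecting an entry of a Romberg table.

**Theorem 1.** Let $g=1$. For each $n$, fix a set of $Q_n$ affine functions of $(V_1,\dots,V_n)$, independent of $\tau$. Let $e_n(\tau)$ be the smallest of their absolute errors. Then, for almost every $\tau$,

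$$\limsup_{n\to\infty}Q_n^2\,4^ne_n(\tau)>0,\qquad\text{and}\qquad e_n(\tau)>\frac{4^{-n}}{n^3Q_n^2}\ \text{ for all large }n.$$

In particular, if $Q_n=2^{o(n)}$, then for almost every $\tau$ no order above two is attained.

**Proof.** By (7), each of $V_1,\dots,V_n$ is affine in $\tau$ on the interior of each cell of level $n$. On the other hand, $V=e^\tau-1-\tau$. Thus, for any one formula $E_n$, the function $V-E_n$ has second derivative at least 1 inside each cell.

Suppose that $|V-E_n|\le\alpha$ on a subset of a cell of measure greater than $2s$. This subset contains three points with consecutive gaps at least $s$. The second divided difference at these points is at least $1/2$ and at most $2\alpha/s^2$. Hence $s\le2\sqrt\alpha$, and the subset has measure at most $4\sqrt\alpha$.

Summing over cells and formulas, we get

$$\operatorname{meas}\{\tau:e_n(\tau)\le\eta\,Q_n^{-2}4^{-n}\}\le4\sqrt\eta\qquad(\eta>0).$$

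By Fatou's lemma, the set on which $Q_n^24^ne_n\to0$ has measure at most $4\sqrt\eta$ for every $\eta$, so it is null. Taking $\eta=n^{-3}$ and applying the Borel–Cantelli lemma proves the second assertion. ∎

To treat arbitrary transformations, we need perturbations of $g$ that leave a long run of the $V_n$ exactly unchanged. The point of the next lemma is that their norm does not depend on the length of the run. For $0\le\delta\le1$, define

$$\Lambda_n(\chi)=h_n\sum_{j\ge1}\chi(jh_n)\big[(1+\delta)(1+h_n)^{j-1}-1\big].$$

**Lemma 2.** For all integers $a,r\ge1$ there is a constant $M(a,r)$ with the following property. Put $\ell=2^{-a}$. For every $\delta\in[0,1]$ and every $N$, there is $\chi\in C_c^\infty(\ell/2,\ell)$ such that

$$\|\chi\|_{C^r}\le M(a,r),\qquad\int\chi=1+\delta,\qquad\int\chi(y)e^ydy=1,\qquad\Lambda_n(\chi)=0\quad(n\le N).$$

**Proof.** Put $d=r+2$ and $\kappa_n=\kappa(h_n)$. All constants below depend only on $a$ and $r$. We use the Euler–Maclaurin estimate

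$$\Big|h\sum_{j\in\mathbb Z}\phi(jh)-\int\phi\Big|\le Ch^d\|\phi^{(d)}\|_1\qquad(\phi\in C_c^\infty(\mathbb R)) \tag{8}$$

and the identity

$$\Lambda_n(\chi)=\frac{1+\delta}{1+h_n}\,h_n\sum_j\chi(jh_n)e^{\kappa_njh_n}-h_n\sum_j\chi(jh_n). \tag{9}$$

*An approximate solution.* Since $\kappa'(0)\ne0$, there are numbers $m_0=1,m_1,\dots,m_{d-1}$ with

$$1+h=\sum_{i<d}m_i\frac{(\kappa(h)-1)^i}{i!}+O(h^d).$$

The functions $1,e^y,ye^y,\dots,y^{d-1}e^y$ are linearly independent on $(\ell/2,\ell)$. We may therefore choose $\chi_0\in C_c^\infty(\ell/2,\ell)$, depending affinely on $\delta$, such that

$$\int\chi_0=1+\delta,\qquad\int\chi_0(y)y^ie^ydy=m_i\quad(i<d).$$

Then $\int\chi_0(y)e^{\kappa(h)y}dy=1+h+O(h^d)$. By (8) and (9), $|\Lambda_n(\chi_0)|\le Ch_n^d$.

*Correctors.* For $n\le a+1$ there is no grid point in $(\ell/2,\ell)$, so nothing needs correcting. Fix $\zeta\in C_c^\infty(-1/4,1/4)$ with $\zeta(0)=1$ and vanishing moments of orders $0,\dots,d-1$. For $n\ge a+2$, put

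$$y_n=\frac\ell2+h_n,\qquad\theta_n(y)=e^{y_n-y}\zeta\Big(\frac{y-y_n}{h_n}\Big),\qquad\eta_n(y)=\theta_n(y)-\theta_n\Big(y-\frac{h_n}2\Big).$$

The function $\eta_n$ is supported in $(\ell/2,\ell)$, and

$$\int\eta_n=\int\eta_n(y)e^ydy=0,\qquad\|\eta_n\|_{C^r}\le Ch_n^{-r}.$$

The only grid point of level $n$ in its support is $y_n$, which is an odd multiple of $h_n$. Using Bernoulli's inequality, we obtain

$$\Lambda_j(\eta_n)=0\quad(j<n),\qquad\Lambda_n(\eta_n)\ge h_n\ell/2. \tag{10}$$

Now let $j>n$. The shift $h_n/2$ is a multiple of $h_j$. Hence the second sum in (9) cancels, and

$$\Lambda_j(\eta_n)=\frac{1+\delta}{1+h_j}\big(1-e^{\kappa_jh_n/2}\big)\,h_j\sum_i\theta_n(ih_j)e^{\kappa_jih_j}.$$

By the moment conditions and $|\kappa_j-1|\le h_j$, the integral of $\theta_n(y)e^{\kappa_jy}$ is $O(h_n(h_nh_j)^d)$. The $d$th derivative of this function has $L^1$ norm $O(h_n^{1-d})$. Thus (8) gives

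$$|\Lambda_j(\eta_n)|\le Ch_n^{2-d}h_j^d\qquad(j>n). \tag{11}$$

*Exact cancellation.* Define $\lambda_n$ for $n\ge a+2$ successively by

$$\lambda_n\Lambda_n(\eta_n)=\Lambda_n(\chi_0)-\sum_{a+2\le i<n}\lambda_i\Lambda_n(\eta_i).$$

By (10) and (11), the numbers $\rho_n=|\lambda_n|h_n^{1-d}$ satisfy $\rho_n\le C+C\sum_{i<n}h_i\rho_i$. Since $\sum h_i\le1$, the discrete Gronwall inequality bounds them uniformly. It follows that

$$\|\lambda_n\eta_n\|_{C^r}\le Ch_n^{d-1-r}=Ch_n.$$

The function $\chi=\chi_0-\sum_{a+2\le n\le N}\lambda_n\eta_n$ has all the required properties. ∎

**Theorem 2.** Let $\omega_n>0$ tend to zero, however slowly. There is $\tau\in(0,1/4)$ with the following property, where $f(t)=\tau-t$. For arbitrary functions

$$E_n=E_n(V_1,\dots,V_n,\varepsilon_1,\dots,\varepsilon_n),$$

which may depend on $f$, there is a positive $g\in C^\infty[0,1]$ with $g'>0$ for which

$$\limsup_{n\to\infty}\frac{|E_n-V|}{\omega_n4^{-n}}=\infty.$$

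The vectors $(w_i)$ depend only on $f$, so the transformation may use them as well.

**Proof.** Fix a nonnegative $\beta\in C_c^\infty(1/4,1/2)$ with $\int\beta(t)e^{-t}dt=1$. Start with $a_1=3$ and $\mu_0=1$. Given $a_k$, put

$$\mu_k=\min\Big\{\mu_{k-1},\ \frac{2^{-k-2}}{M(a_k,k)+\|\beta\|_{C^k}}\Big\}.$$

Then choose $a_{k+1}\ge a_k+2$ so large that $n_k=a_{k+1}-1$ satisfies $\omega_{n_k}\le\mu_k/k$. Define

$$\tau=\sum_{k\ge1}2^{-a_k},\qquad\sigma_k=\sum_{l\le k}2^{-a_l},\qquad\delta_k=\tau-\sigma_k.$$

We have $2^{-n_k-1}\le\delta_k<2^{-n_k}$ and $\delta_{k+1}\le\delta_k/2$.

For increasing $g$, the values $V_n$ and $V$ are given by the linear functionals

$$L_n(g)=h\sum_ig((i-1)h)w_i,\qquad L(g)=\int_0^\tau g(t)(e^{\tau-t}-1)\,dt.$$

Let $\chi_k$ be given by Lemma 2 with $a=a_k$, $r=k$, $\delta=\delta_k$ and $N=n_k$. Put

$$\psi_k(t)=\mu_k\big[\chi_k(\sigma_k-t)-e^{-\sigma_k}\beta(t)\big].$$

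This function is supported in $(0,1/2)$, and it satisfies $\|\psi_k\|_{C^k}\le2^{-k-2}$ and $\int\psi_k(t)e^{-t}dt=0$.

The term with $\beta$ is supported to the right of $\tau$, so it affects neither $L_n$ nor $L$. The other term is supported in $(\sigma_{k-1},\sigma_k)$. For $n<a_k$ we have $Ih\le\sigma_{k-1}$, so $L_n(\psi_k)=0$. For $a_k\le n\le n_k$ we have $Ih=\sigma_k$, and (7) gives $L_n(\psi_k)=\mu_k\Lambda_n(\chi_k)=0$. Hence

$$L_n(\psi_k)=0\qquad(n\le n_k). \tag{12}$$

On the other hand,

$$\Delta_k:=L(\psi_k)=\mu_k(e^{\delta_k}-1-\delta_k)\ge\mu_k4^{-n_k}/8,\qquad\Delta_{k+1}\le\Delta_k/4.$$

For signs $\xi_k=\pm1$, consider

$$g=g_0+\sum_k\xi_k\psi_k,\qquad g_0(t)=1+t+t^2.$$

The series converges in every $C^r$ norm, and $\|g-g_0\|_{C^1}\le1/4$. Thus $g$ is smooth and positive, and $g'>0$.

The bounds $\varepsilon_n$ do not depend on the signs. Indeed, the integral in (2) is unchanged. The oscillation of $g$ on a cell in $[0,1/2]$ is at most $9h/4$, while $g=g_0$ on $[1/2,1]$. The largest oscillation is therefore always $(3-h)h$, attained on the last cell.

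By (12), $E_{n_k}$ is determined by $\xi_1,\dots,\xi_{k-1}$. We may therefore choose the signs successively so that

$$\Big|E_{n_k}-L(g_0)-\sum_{l\le k}\xi_l\Delta_l\Big|\ge\Delta_k.$$

The later terms change $V$ by at most $\Delta_k/3$. Consequently

$$|E_{n_k}-V|\ge\tfrac23\Delta_k\ge\tfrac k{12}\,\omega_{n_k}4^{-n_k}. \qquad ∎$$

## 4. THE EXTRAPOLATION ALGORITHM

The switching point in Theorem 2 has very long runs of zero binary digits. We now show that the barrier disappears for typical digits.

Call $\tau\in(0,1)^K$ *recurrent* if, for every nonempty open box $B\subseteq(0,1)^K$ and all large $j$, some $i\in(j,2j]$ satisfies $\{2^i\tau\}\in B$. Almost every $\tau$ is recurrent. For a dyadic cube of side $2^{-b}$, disjoint blocks of digits give independent trials, so the probability of failure at $j$ is at most $(1-2^{-bK})^{\lfloor j/b\rfloor}$. This is summable in $j$, and there are countably many dyadic cubes.

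By (E1), the numbers $V_n$ behave like samples of a smooth function at points determined by the digits of $\tau$. If those digits are known, we can interpolate. By (E2), the interpolant reveals many further digits, and the process can be repeated.

**Lemma 3.** Let $\tau$ be recurrent, let $U\subseteq(0,1)^K$ be a nonempty open box, and let $d\ge1$. There are positive integers $s_1<\dots<s_J$ and an open box $B\subseteq(0,1)^K$ containing $\tau$ such that:

1. For $y\in B$ we have $\{2^{s_l}y\}\in U$, and the points $z_l=2^{-s_l}(1,\lfloor2^{s_l}y\rfloor)$ do not depend on $y$.
2. Interpolation at $z_1,\dots,z_J$ by polynomials of total degree less than $d$ in $K+1$ variables is uniquely solvable.

**Proof.** For the indices $s$ with $\{2^s\tau\}\in U$, consider the points

$$z(s)=2^{-s}(1,\lfloor2^s\tau\rfloor)=(0,\tau)+2^{-s}(1,-\{2^s\tau\}).$$

Suppose that a nonzero polynomial vanishes at all of them. Let $H$ be the lowest nonzero homogeneous part of its expansion at $(0,\tau)$. Then $H(1,-\{2^s\tau\})=O(2^{-s})$. Every point of $U$ is a limit of these fractional parts, so $H(1,-y)=0$ on $U$. This forces $H=0$, a contradiction.

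The evaluations at the $z(s)$ therefore span the dual of the space of polynomials of degree less than $d$. Choose a basis among them. The first assertion then holds for all $y$ close enough to $\tau$. ∎

A *seed* consists of:

- integers $K\ge0$ and $d\ge6$, and a choice of one of the three derivatives in (E2) for each $k$;
- positive integers $s_1<\dots<s_J$, and rational points $z_1,\dots,z_J$ with property 2 of Lemma 3;
- a closed rational box $B'\subset(0,1)^K$, an integer $j_0\ge1$, and a vector $q_0\in\mathbb Z^K$.

There are countably many seeds.

**Algorithm** (for a given seed):

**Step 1.** Put $j\leftarrow j_0$ and $q\leftarrow q_0$.

**Step 2.** Find the polynomial $P(h,t)=\sum_rh^rP_r(t)$ of total degree less than $d$ with
$$P\big(2^{-j}((0,q)+z_l)\big)=V_{j+s_l}\qquad(1\le l\le J).$$
Form $\Phi^P$ from $P_0$ and $P_1$, using the derivatives specified in the seed.

**Step 3.** Among the points of $2^{-dj}\mathbb Z^K$ in the cube $2^{-j}(q+[0,1]^K)$, let $\theta$ be the lexicographically first minimizer of $\|\Phi^P\|_\infty$. Record the estimate $P_0(\theta)$.

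**Step 4.** Find the least $i\in(j,2j]$ with $\{2^i\theta\}\in B'$. If there is none, stop. Otherwise put $j\leftarrow i$ and $q\leftarrow\lfloor2^i\theta\rfloor$, and return to Step 2.

Let $A_n$ be the last estimate recorded before a value beyond $V_n$ is requested, with $A_n=0$ if there is none. In this way each seed defines a transformation.

**Lemma 4.** Suppose that $(V_n)$ has a lattice expansion at a recurrent $\tau$. For every $d\ge6$, some seed gives a transformation of order $(d-3)/2$.

**Proof.** Take $K$ and the derivatives from (E2), and take $s_l,z_l,B$ from Lemma 3. Let $B'\subset B$ be a closed rational box with nonempty interior. Suppose that Step 2 is entered with $j$ large and

$$\{2^j\tau\}\in B,\qquad q=\lfloor2^j\tau\rfloor. \tag{13}$$

The constants below do not depend on $j$.

By Lemma 3, (E1) applies at every level $j+s_l$. The interpolation nodes are exactly the corresponding points $(h,h\lfloor\tau/h\rfloor)$. Let $P^*$ be the Taylor polynomial of degree less than $d$ of $F=\sum_{r<d}h^rF_r(t)$ at $(0,\tau)$. Then $P-P^*=O(2^{-dj})$ at the nodes.

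After translation and scaling by $2^j$, the nodes become the fixed points $z_l$. Hence all derivatives of $P-P^*$ of order at most three are $O(2^{-(d-3)j})$ when $h=0$ and $t$ lies in the cube of Step 3. Taylor's formula gives the same bound for $P^*-F$. On that cube, therefore,

$$\|\Phi^P-\Phi\|_\infty+|P_0-F_0|=O(2^{-(d-3)j}).$$

One of the points searched in Step 3 lies within $2^{-dj}$ of $\tau$ in each coordinate. It follows that $\Phi(\theta)=O(2^{-(d-3)j})$. Since the Jacobian of $\Phi$ at $\tau$ is invertible,

$$\|\theta-\tau\|_\infty+|P_0(\theta)-V|=O(2^{-(d-3)j}). \tag{14}$$

As $d\ge6$, we have $\|2^i\theta-2^i\tau\|_\infty=O(2^{-j})$ for all $i\le2j$. Apply recurrence to a box whose closure lies in the interior of $B'$. This shows that Step 4 finds an index $i$. Since $B'$ is a compact subset of $B$, that index satisfies $\{2^i\tau\}\in B$ and $\lfloor2^i\theta\rfloor=\lfloor2^i\tau\rfloor$. Thus (13) is preserved.

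Choose a sufficiently large $j_0$ and a vector $q_0$ satisfying (13). The algorithm then never stops, and (14) holds at every pass. For large $n$, the estimate $A_n$ comes from a pass with $2j+s_J>n$, which gives the stated order. ∎

The correct seed depends on the data. We remove this dependence by enumeration, in the spirit of Gold [5] and of Delahaye's automatic selection of transformations [3].

**Theorem 3.** There is a single transformation $(E_n)$ such that

$$E_n-V=O(2^{-pn})\qquad\text{for every }p$$

whenever $(V_n)$ has a lattice expansion at a recurrent point. Each $E_n$ is obtained from $V_1,\dots,V_n$ by finitely many arithmetic operations and comparisons. In particular, the conclusion holds for (1) under Assumption 1 whenever the vector of switching and turning points is recurrent. For each $K$, this excludes only a fixed null subset of $(0,1)^K$.

**Proof.** Enumerate all triples $(A,C,p)$, where $A$ is the transformation of a seed and $C,p$ are positive integers. Call a triple *true* if $|A_i-V|\le C2^{-pi}$ for all $i$. Call it *alive at $n$* if

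$$|A_i-V_n|\le C2^{-pi}+1/n\qquad\text{for all }i\le n.$$

Since $V_n-V=O(2^{-n})$, a true triple is alive for all large $n$. Any other triple violates its bound at some fixed $i$, so it is not alive for large $n$.

At index $n$, list in order those of the first $n$ triples that are alive. Attach to each the interval $[A_n-C2^{-pn},A_n+C2^{-pn}]$. Take the longest initial segment of this list whose intervals have a common point, and let $E_n$ be the midpoint of their intersection. If the list is empty, put $E_n=V_n$.

Fix $p$. By Lemma 4 there is a true triple $(A,C,p)$, say at position $k$. For large $n$, exactly the true triples among the first $k$ are alive. Their intervals all contain $V$, so they all belong to the chosen segment. Hence $|E_n-V|\le2C2^{-pn}$. The statement about (1) follows from Lemma 1. ∎

**Remark 1.** Theorem 3 also applies to dyadic trapezoidal sums. Let $\phi$ be continuous on $[0,1]$ and smooth on each closed piece between unknown points $\tau_k$, with a nonzero jump of $\phi'$ at each $\tau_k$. Extend the pieces to smooth functions $\phi_0,\dots,\phi_K$. The Euler–Maclaurin formula gives (E1) with

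$$F_0(t)=\sum_{k=0}^K\int_{t_k}^{t_{k+1}}\phi_k,\qquad t_0=0,\quad t_{K+1}=1.$$

Condition (E2) holds with $\Phi_k=\partial_kF_0=\phi_{k-1}(t_k)-\phi_k(t_k)$. Thus, for recurrent $\tau$, the same transformation recovers $\int\phi$ to every order from the sums alone.

**Remark 2.** Theorem 3 gives no bound on the index at which a given order sets in, and we do not claim that its transformation is efficient in practice. In Theorem 2, summing invisible perturbations is the standard device for asymptotic lower bounds, due to Trojan (see [10]). The new ingredient is the uniform bound in Lemma 2.

**Example 1.** The obstruction to linear extrapolation is visible in the first example of [13], where $f(t)=t^3-4t+1$ and $g(t)=t+1$. Put $R_n^0=V_n$ and

$$R_n^k=\frac{2^kR_n^{k-1}-R_{n-1}^{k-1}}{2^k-1}.$$

Table 1 is computed from the values printed in [13], so its last digits are affected by rounding.

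Table 1. Repeated Richardson extrapolation for Example 1

| $n$ | $V_n$ | $R_n^1$ | $R_n^2$ | $R_n^3$ |
|---|---|---|---|---|
| 6 | 0.1367418 | 0.1481705 | 0.1485924 | 0.1486122 |
| 7 | 0.1426215 | 0.1485012 | 0.1486114 | 0.1486141 |
| 8 | 0.1456082 | 0.1485949 | 0.1486261 | 0.1486282 |
| 9 | 0.1471327 | 0.1486572 | 0.1486780 | 0.1486854 |
| 10 | 0.1478977 | 0.1486627 | 0.1486645 | 0.1486626 |

Up to $n=7$ the table appears to settle near $0.148614$, although $V\approx0.148665$. The switching point is $\tau\approx0.25410$, so the discrete solution stops producing at $1/4$ for all $2\le n\le7$. These rows therefore extrapolate to the value of the plan that stops at $1/4$. By (3), that plan loses about $5.0\times10^{-5}$, which accounts for the discrepancy.

## 5. CONCLUSION

For smooth nondegenerate data, the values produced by the recurrence method can be improved from order one to order two by a linear formula. Linear formulas go no further, even on almost every member of an affine family. No transformation guarantees a prescribed faster rate on all such data. When the switching and turning points are recurrent, however, the same values determine the optimum to every order, through one nonlinear transformation. Two questions remain open: which switching points are exactly the exceptional ones, and whether high order can be reached with a useful bound on the initial delay.
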